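# On the Average Reward Functions of Asymptotically Mean Stationary Controllable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions of the policy can be the average reward of a controllable system with finitely many actions and observations and an arbitrary state space. Grinberg and Precup base policy evaluation in such systems on three assumptions: asymptotic mean stationarity (AMS), ergodicity, and a convergence test. We give an exact answer under each assumption, simultaneously for the soft Markov policies of all orders. First, absolutely AMS systems produce exactly the bounded sums of pointwise convergent series of continuous functions. Second, ergodicity leaves exactly the sums of *absolutely* convergent series, a strictly smaller class, whereas allowing two ergodic components restores the full class. Third, a policy-independent convergence test leaves exactly the bounded continuous functions. We also determine which sets of policies can be the ones that induce AMS processes, and which functions occur on each such set.

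## 1 Introduction

Policy search treats the long-run average reward as a function of the policy and tries to maximize it. For finite models this function is well understood. Under an ergodicity assumption it is rational in the policy parameters for linear predictive state representations [2]. For finite partially observable Markov decision processes (POMDPs), its degree and the associated semialgebraic geometry have been studied in detail [3, 4].

With infinitely many states, the average reward need not exist. Grinberg and Precup [1] therefore introduced *absolutely AMS* systems, in which every finite memory policy induces an asymptotically mean stationary process. They showed that policies can be evaluated in such a system if one also has ergodicity, or a reset together with a convergence test. They left policy improvement, and gradient search in particular, to future work. They also showed that in a general system the set of policies inducing AMS processes need not be convex.

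In this paper we ask what these assumptions imply about the function to be optimized. AMS and ergodicity concern one policy at a time, and neither involves a rate. One might therefore expect the only restriction to be the obvious one, that the average reward is a pointwise limit of continuous finite-horizon rewards. This is correct for AMS alone, but false under ergodicity. The average reward of an ergodic AMS system is always the sum of an absolutely convergent series of continuous functions, that is, a difference of two semicontinuous functions. Conversely, every bounded function of this kind occurs. The class goes back to Sierpiński [5], and its bounded members form a meagre subset of the bounded pointwise limits [6, Corollary 4.3].

The restriction is proved without any Markov or regenerative structure. For the converse we build systems that estimate the policy controlling them. These are related to Bernoulli factories [7], which simulate a coin whose bias is a continuous function of an unknown bias, and to tests that make finitely many errors [8, 9]. Our systems must in addition be AMS under every finite memory policy. Simply paying out an improving estimate does not achieve this (Section 5.2). We know of no earlier characterization of average reward functions under the assumptions of [1].

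After the background, Section 3 proves the restrictions and Section 4 develops the constructions. Section 5 gives the characterizations (Theorems 9 and 10) and examples.

## 2 Background

Fix finite sets $\mathcal A$ and $\mathcal O$ of actions and observations, each with at least two elements. Let $Z=\mathcal A\times\mathcal O$ and $\Omega=Z^{\mathbb N}$, and let $T$ be the shift. A *system* specifies the distribution of each observation given the history and the current action. Every system is a POMDP with countably many states, since histories can serve as states.

A system also comes with a continuous reward $R:\Omega\to\mathbb R$, for instance a function of the first action–observation pair. We exclude merely measurable rewards because they can read the policy off the limiting frequencies of the trajectory. Write
$$R_n=\frac1n\sum_{i<n}R\circ T^i,\qquad R_\infty=\lim_n R_n\ \text{ where the limit exists.}$$

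A *finite memory policy* has a finite set of memory states $u$, an initial distribution, action probabilities $\pi(a|u)$ and update probabilities $\pi(u'|u,a,o)$. It induces a law $P_\pi$ on $\Omega$.

Let $\Pi_m$ be the set of *soft Markov policies of order $m$*, given by probabilities $\pi(a|w)>0$, where $w\in Z^m$ consists of the last $m$ pairs. Short histories are padded with a fixed pair, so $\Pi_m\subset\Pi_{m+1}$. Each $\Pi_m$ has its Euclidean topology, and $\Pi=\bigcup_m\Pi_m$. This is the policy class used in [1] to illustrate its Theorem 4.

Let $\mathcal P$ be the compact metrizable space of laws on $\Omega$, with the weak topology. The map $\pi\mapsto P_\pi$ is continuous on $\Pi_m$, since cylinder probabilities are polynomials in $\pi$. The distance $\|P-P'\|=\sup_F|P(F)-P'(F)|$ is jointly lower semicontinuous, since the supremum may be taken over clopen sets.

Put $P^{(n)}=\frac1n\sum_{i<n}P\circ T^{-i}$. The law $P$ is *AMS* if $P^{(n)}(F)$ converges for every Borel set $F$. The limit $\bar P$ is its *stationary mean*. We use two known facts.

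* **(F1)** $P$ is AMS if and only if the time averages of every bounded measurable $g$ converge $P$-a.s. The limit has expectation $E_{\bar P}g$. It is a.s. constant for every $g$ if and only if $P$ is ergodic [10, 11].
* **(F2)** If $P$ is AMS, then $\|P^{(n)}-\bar P\|\to0$ [12, Lemma 1].

For AMS $P$, let $J(P)=E_{\bar P}R$. The *AMS set* of a system is $\{\pi\in\Pi:P_\pi\text{ is AMS}\}$, and its *average reward function* is $J(\pi)=J(P_\pi)$ on that set. The system is *absolutely AMS* if $P_\pi$ is AMS for every finite memory policy, including those outside $\Pi$.

**Definition 1.** *Let $S$ be a subset of a metric space $\mathcal X$. A function $f$ belongs to $\mathrm B(S,\mathcal X)$ if there are continuous $f_k:\mathcal X\to\mathbb R$ with $f_k\to f$ at every point of $S$. It belongs to $\mathrm D(S,\mathcal X)$ if they can be chosen so that also $\sum_k|f_{k+1}-f_k|<\infty$ at every point of $S$.*

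For $S=\mathcal X$, these are the functions of Baire class one and the differences of semicontinuous functions [6]. A bounded upper semicontinuous function is in $\mathrm D$, being a decreasing limit of continuous functions. Recall that an $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

Both classes can be checked piece by piece. The following is a version of [6, Theorem 4.4].

**Proposition 1.** *Let closed sets $F_1,F_2,\dots$ cover $S$, and let $|f|\le b$. If $f\in\mathrm D(S\cap F_j,F_j)$ for all $j$, then $f\in\mathrm D(S,\mathcal X)$, with $|f_k|\le b$. The same holds for $\mathrm B$.*

*Proof.* Discard empty $F_j$, and extend the approximants $f_{j,k}$ from $F_j$ to $\mathcal X$ by Tietze's theorem. With $\varphi_{j,k}=\max\{0,1-k\,d(\cdot,F_j)\}$, put
$$f_k=\sum_{j\le k}f_{j,k}\,\varphi_{j,k}\prod_{i<j}(1-\varphi_{i,k}).$$
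If $j$ is the first index with $x\in F_j$, then $f_k(x)=f_{j,k}(x)$ for all large $k$. Truncating to $[-b,b]$ preserves the limit and does not increase the variation. ∎

**Definition 2.** *An absolutely AMS system has a **convergence test** for $\Pi_m$ if for all $\epsilon,\delta>0$ there is a stopping time $\tau$ of the action–observation process such that, for every $\pi\in\Pi_m$,*
$$P_\pi\{\tau<\infty\}=1,\qquad P_\pi\Big\{\sup_{t\ge\tau}|R_t-R_\infty|>\epsilon\Big\}\le\delta .$$

This is the test of [1, Definition 2], with the explicit requirements that it uses only past data, terminates, and serves the whole class.

## 3 Restrictions on the average reward

**Proposition 2.** *The set $\mathcal S$ of AMS laws is $F_{\sigma\delta}$ in $\mathcal P$, and $J\in\mathrm B(\mathcal S,\mathcal P)$.*

*Proof.* By (F2), $P$ is AMS exactly when $P^{(n)}$ is Cauchy in $\|\cdot\|$. Hence
$$\mathcal S=\bigcap_j\bigcup_N\bigcap_{n,n'\ge N}\{P:\|P^{(n)}-P^{(n')}\|\le1/j\},$$
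and the innermost sets are closed. Also $J(P)=\lim_nE_PR_n$. ∎

The next theorem is the restriction imposed by ergodicity. Its proof locates a large atom of $R_\infty$ by minimizing a tilted absolute deviation, the loss familiar from quantile regression [13].

**Theorem 3.** *Let $\mathcal E$ be the set of AMS laws under which $R_\infty$ is a.s. constant. Then $J\in\mathrm D(\mathcal E,\mathcal P)$. In particular, this holds on the ergodic AMS laws.*

*Proof.* Let $b=\max|R|$. For stationary $\nu$ and $\theta\in\{0,\frac12\}$, define
$$\Phi_\theta(\nu)=\inf_{|c|\le b}\ \inf_{n\ge1}\ \big(E_\nu|R_n-c|+\theta c\big).$$
This function is bounded, and it is upper semicontinuous as an infimum of continuous functions. By stationarity, $nE_\nu|R_n-c|$ is subadditive in $n$. The infimum over $n$ is therefore a limit, and Birkhoff's theorem gives
$$\Phi_\theta(\nu)=\inf_{|c|\le b}\big(E_\nu|R_\infty-c|+\theta c\big).$$

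Suppose that $\nu\{R_\infty=x\}\ge\frac34$. Then
$$E_\nu|R_\infty-c|-E_\nu|R_\infty-x|\ \ge\ \tfrac34|c-x|-\tfrac14|c-x|=\tfrac12|c-x| .$$
So for both values of $\theta$ the infimum is attained at $c=x$, and
$$\Phi_{1/2}(\nu)=\Phi_0(\nu)+x/2. \tag{1}$$

Now fix $N$. The set
$$\Gamma_N=\{(P,\nu):\nu\text{ is stationary and }\|P^{(N)}-\nu\|\le\tfrac14\}$$
is compact, and so is its projection $F_N$ on the first coordinate. On $F_N$ define
$$\Psi_\theta(P)=\max\{\Phi_\theta(\nu):(P,\nu)\in\Gamma_N\}.$$
Each set $\{\Psi_\theta\ge y\}$ is the projection of a compact set. Thus $\Psi_\theta$ is bounded and upper semicontinuous.

Let $P\in\mathcal E\cap F_N$. The event $\{R_\infty=J(P)\}$ is invariant, so it has probability one under $P^{(N)}$. It therefore has probability at least $\frac34$ under every $\nu$ with $(P,\nu)\in\Gamma_N$. Hence (1) holds for all these $\nu$ with the *same* $x=J(P)$. Maximizing over $\nu$ gives
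$$J(P)=2\Psi_{1/2}(P)-2\Psi_0(P).$$
Thus $J\in\mathrm D(\mathcal E\cap F_N,F_N)$. The sets $F_N$ cover $\mathcal E$ by (F2), and Proposition 1 completes the proof. ∎

**Proposition 4.** *If a system has a convergence test for $\Pi_m$, then $J$ is continuous on $\Pi_m$.*

*Proof.* Fix $\pi_0,\epsilon,\delta$, and choose $N$ with $P_{\pi_0}\{\tau>N\}<\delta$. This event depends on the first $N$ steps, so the inequality holds in a neighborhood of $\pi_0$. In that neighborhood,
$$|J(\pi)-E_\pi R_N|\le\epsilon+4\delta\max|R|.$$
Since $E_\pi R_N$ is continuous and $\epsilon,\delta$ are arbitrary, $J$ is continuous at $\pi_0$. ∎

## 4 Systems that estimate the policy

Call two of the observations $+$ and $-$. In our constructions they have rewards $1$ and $-1$, and all other observations have reward $0$. We describe systems using hidden random choices. Conditioning on the history and the current action turns such a description into a system in the sense of Section 2.

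### 4.1 Probing a policy

A system *probes* by emitting independent uniform observations, which earn zero expected reward. During a probe, the memory of the policy is a Markov chain with some matrix $Q$. Call the policy *irreducible* if $Q$ is. Its *signature* $\nu_\pi\in\mathcal P$ is then the law of an infinite probe started from the stationary distribution of $Q$.

Let $K_k$ be the set of irreducible policies with at most $k$ memory states whose nonzero action and update probabilities are at least $1/k$. These sets increase and exhaust the irreducible policies. Each is compact, and $\pi\mapsto\nu_\pi$ is continuous on it. So the set $\mathcal H$ of all signatures is the union of the compact sets $\mathcal H_k=\{\nu_\pi:\pi\in K_k\}$.

A policy $\pi\in\Pi_m$ is irreducible with memory $Z^m$. Its signature gives positive mass to every word, and $\pi(a|w)$ is the $\nu_\pi$-probability that action $a$ follows $w$. Hence $\pi\mapsto\nu_\pi$ is injective on $\Pi$ and is a homeomorphism from each $\Pi_m$ onto its image. We use it to regard $\Pi$ as a subset of $\mathcal H$.

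To obtain absolutely AMS systems, we need to separate $\Pi$ from the other signatures. Order bounds of the following kind go back to Holland [14].

**Proposition 5.** *If an irreducible policy with at most $k$ memory states has its signature in $\Pi$, then the signature is in $\Pi_{k^2}$. Consequently, $\mathcal H\setminus\Pi$ is a countable union of compact sets.*

*Proof.* Let $\nu$ be the signature, viewed as a function on words. Let $V$ be the span of the functions $y\mapsto\nu(xy)$, over all words $x$. Each of these is a combination of the probe laws from the individual memory states, so $\dim V\le k$.

For a word $w$, define $\Lambda_w:V\to V$ by $(\Lambda_wg)(y)=g(wy)$. This map has rank at most one exactly when
$$\nu(xwy)/\nu(xw)=\nu(wy)/\nu(w)\quad\text{for all }x,y.$$
Therefore $\nu\in\Pi_m$ exactly when the exterior square $\wedge^2\Lambda_w$ vanishes for all $w\in Z^m$.

Let $V_m$ be the sum of the images of these exterior squares. Then $V_0=\wedge^2V$ and $V_{m+1}=\sum_{z\in Z}(\wedge^2\Lambda_z)V_m$. The spaces decrease, and they remain constant once two consecutive ones agree. Since they reach zero, they do so within $\dim V_0\le k^2$ steps.

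It follows that $\mathcal H_k\setminus\Pi=\mathcal H_k\setminus\Pi_{k^2}$. The set $\Pi_{k^2}$ is locally compact, so it is the intersection of an open and a closed subset of $\mathcal P$. Its complement in $\mathcal H_k$ is therefore a countable union of compact sets. ∎

Given a probe of length $n$, let $x\in\Omega$ be the periodic extension of its action–observation word, and put $\hat\nu_n=\frac1n\sum_{i<n}\delta_{T^ix}$.

**Proposition 6.** *For continuous $g:\mathcal P\to\mathbb R$, we have $E|g(\hat\nu_n)-g(\nu_\pi)|\to0$, uniformly over $\pi\in K_k$ and the starting memory state.*

*Proof.* Let every row of $Q^*$ be the stationary distribution of $Q$. The matrices
$$\sum_{i<n}(Q^i-Q^*)=(I-Q^n)(I-Q+Q^*)^{-1}$$
are bounded uniformly in $n$ and $\pi\in K_k$, by compactness.

Fix a word $w$. In an infinite probe, let $\xi_i$ be the indicator that $w$ starts at time $i$, minus $\nu_\pi(w)$. Given the steps before time $i+|w|$, the sum $\sum_{j=i+|w|}^n\xi_j$ has uniformly bounded conditional expectation. Hence $E(\sum_{i\le n}\xi_i)^2=O(n)$ uniformly. The average of the $\xi_i$ differs from $\hat\nu_n(w)-\nu_\pi(w)$ by at most $|w|/n$. So each $\hat\nu_n(w)$ converges uniformly in probability, and the claim follows because $g$ is bounded and uniformly continuous. ∎

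### 4.2 Cycles

Suppose we are given continuous functions $f_k:\mathcal P\to[-\frac12,\frac12]$ and $h_{i,k}:\mathcal P\to[0,1]$, for $i,k\ge1$. By Proposition 6, choose $1=n_0<n_1<\cdots$ such that, from every memory state of every $\pi\in K_k$,
$$E|g(\hat\nu_{n_k})-g(\nu_\pi)|\le4^{-k}\qquad\text{for }g=f_k,h_{1,k},\dots,h_{k,k}. \tag{2}$$
Choose probabilities $q_k>0$, $k\ge0$, with $W_0:=\sum_kq_kn_k<\infty$.

A *cycle* begins by drawing a *level* $k$ with probability $q_k$ and probing for $n_k$ steps. If $k\ge1$, the system then emits a run of $+$ or a run of $-$. A *rule* specifies the sign and the mean length of the run as functions of $k$ and the probe. The actual length is the mean length rounded up or down at random, without bias. Let $L$ and $X$ be the length and the total reward of the cycle.

**Proposition 7.** *Fix a rule and an irreducible policy. Suppose that $EL<\infty$ and $EX=v\,EL$ from every memory state. If cycles are repeated with this rule, the process is AMS and ergodic. Its stationary mean does not depend on the starting memory state, and its average reward is $v$.*

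*Proof.* The memory at the starts of cycles is a finite Markov chain. It is irreducible because a cycle of level $0$ is one step of $Q$.

Now record at every step the memory and the status of the cycle: between cycles, or the level and probe word so far, or the sign and remaining length of the run. This is a countable Markov chain, irreducible on its reachable states. It is positive recurrent because $EL<\infty$. The same is true of the chain of its transitions, labelled by the emitted pairs. The stationary version of that chain is ergodic, and the law from any starting state is absolutely continuous with respect to it. Birkhoff's theorem and (F1) give all the claims except the value.

The cycles that start from a given memory state are i.i.d. So the sum of $X-vL$ over the first $n$ cycles is $o(n)$ a.s., and the average reward is $v$. ∎

We use three rules. The *plus rule* and the *minus rule* always emit a run of the corresponding sign, with mean length $W_0/(1-q_0)$. They have $EL=2W_0$ and $v=\pm\frac12$.

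The *balancing rule* adapts the randomized telescoping sums of unbiased simulation [15, 16]. Here the corrections take time to pay out, so we must control a ratio. Put $Y_0=0$ and $Y_k=f_k(\hat\nu_{n_k})$, computed from initial segments of the same probe. Let $s_k=1$ if $Y_k\ge Y_{k-1}$, and $s_k=-1$ otherwise. Define
$$\ell_k=W_{k-1}\frac{|Y_k-Y_{k-1}|}{1-s_kY_k},\qquad W_k=W_{k-1}+\ell_k .$$
At level $k$, the run has sign $s_k$ and mean length $\ell_k/q_k$. Direct substitution and $|Y_k|\le\frac12$ give
$$W_kY_k-W_{k-1}Y_{k-1}=s_k\ell_k,\qquad \ell_k\le2W_{k-1}|Y_k-Y_{k-1}|,\qquad W_k\le3^kW_0. \tag{3}$$

**Proposition 8.** *Let $\pi$ be irreducible, and suppose that the numbers $d_k=|f_k(\nu_\pi)-f_{k-1}(\nu_\pi)|$, $k\ge2$, are summable. Then the balancing rule satisfies the hypotheses of Proposition 7 with $v=\lim_kf_k(\nu_\pi)$.*

*Proof.* Compute all the $Y_k,\ell_k,W_k$ from one infinite probe, started in any memory state. Let $\pi\in K_{k_0}$. For $k>k_0$, (2) and (3) give
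$$E\ell_k\le2d_k\,EW_{k-1}+2\cdot3^{k-1}W_0\,(4^{-k}+4^{1-k})\le2d_k\,EW_{k-1}+4W_0(3/4)^k. \tag{4}$$
Since $\prod_k(1+2d_k)<\infty$, the increasing limit $W_\infty$ is integrable. Also $Y_k\to v$ a.s., by (2).

The level of a cycle is independent of the probe. Therefore, using (3) and dominated convergence,
$$EL=W_0+\sum_{k\ge1}E\ell_k=EW_\infty,\qquad EX=E\sum_{k\ge1}s_k\ell_k=E\lim_kW_kY_k=v\,EW_\infty .\qquad∎$$

## 5 Average reward functions of AMS systems

We can now characterize the AMS set and the average reward function together. The condition on the set matches the classical Hahn–Sierpiński description of the convergence sets of sequences of continuous functions (see [17, §23]).

**Theorem 9.** *Let $S\subset\Pi$, let $S_m=S\cap\Pi_m$, and let $f:S\to\mathbb R$ be bounded.*

**(a)** *Some system has AMS set $S$ and average reward function $f$ if and only if, for every $m$, the set $S_m$ is $F_{\sigma\delta}$ and $f\in\mathrm B(S_m,\Pi_m)$. The system can be chosen so that each $\bar P_\pi$, $\pi\in S$, has at most two ergodic components.*

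**(b)** *Some such system has $P_\pi$ ergodic for all $\pi\in S$ if and only if, for every $m$, the set $S_m$ is $F_{\sigma\delta}$ and $f\in\mathrm D(S_m,\Pi_m)$.*

*In both parts, the reward can be chosen to depend only on the current observation, and if $S=\Pi$ the system can be chosen absolutely AMS.*

*Proof.* Necessity follows from Proposition 2 and Theorem 3, by composing with $\pi\mapsto P_\pi$. For sufficiency we may assume $|f|\le\frac12$, and rescale the reward afterwards.

*Choice of the functions.* Let $C_j$ be the compact set of policies in $\Pi_j$ whose probabilities are all at least $1/j$. These sets increase to $\Pi$. By Proposition 5, choose compact sets $C_j'$ increasing to $\mathcal H\setminus\Pi$.

Put $S'=S\cup(\mathcal H\setminus\Pi)$, and extend $f$ to $S'$ by zero. Apply Proposition 1 to the cover by all $C_j$ and $C_j'$. It gives continuous $f_k:\mathcal P\to[-\frac12,\frac12]$ converging to $f$ on $S'$, with summable increments in case (b).

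Next, the set
$$S\cup(\mathcal P\setminus\Pi)=\bigcap_j\big[(S\cap C_j)\cup(\mathcal P\setminus C_j)\big]$$
is $F_{\sigma\delta}$. Write it as $\bigcap_iG_i$, where each $G_i$ is the union of increasing closed sets $G_{i,l}$. The indicator of the open set $\mathcal P\setminus G_{i,l}$ is a sum of countably many continuous functions with values in $[0,1]$. List these functions, for all $l$, as $h_{i,1},h_{i,2},\dots$ Their sum at $\nu$ counts the $l$ with $\nu\notin G_{i,l}$. Hence, for $\nu\in\mathcal H$,
$$\nu\in S'\iff\sum_kh_{i,k}(\nu)<\infty\ \text{ for every }i. \tag{5}$$
When $S=\Pi$, take all $h_{i,k}=0$.

*The system.* At the outset, draw an index $\iota$ with $P\{\iota=i\}=2^{-i}$, and an independent $U$ uniform on $[-\frac12,\frac12]$. Then run cycles. In case (b), always use the balancing rule. In case (a), start with the plus rule.

For each $k\ge1$, the system makes an *inspection* at the end of the first cycle of level $k$. Using the empirical law $\hat\nu^k$ of that cycle's probe, it does the following.

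1. In case (a), it adopts the plus rule if $f_k(\hat\nu^k)>U$, and the minus rule otherwise.
2. With probability $h_{\iota,k}(\hat\nu^k)$, it inserts a *swing*: if $t$ steps have elapsed, it emits $2t$ pluses followed by $6t$ minuses.

During a swing, the running average rises to at least $\frac13$ and then falls to at most $-\frac13$. Every cycle and every swing is finite.

*Irreducible policies.* Fix an irreducible $\pi$, and condition on $\iota$, $U$ and the sequence of levels. Almost surely every level occurs, so the inspections run through all $k\ge1$ in an order that is now fixed. Estimate (2) holds conditionally on the past at the start of each inspected cycle. Hence
$$f_k(\hat\nu^k)-f_k(\nu_\pi)\to0\quad\text{a.s.}$$
Moreover, for large $k$, the conditional probability of a swing is within $4^{-k}$ of $h_{\iota,k}(\nu_\pi)$. By Lévy's conditional Borel–Cantelli lemma, a.s. there are finitely many swings if and only if $\sum_kh_{\iota,k}(\nu_\pi)<\infty$. We now drop the conditioning.

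If $\nu_\pi\notin S'$, then by (5) there are infinitely many swings with positive probability. On that event $R_n$ diverges, so $P_\pi$ is not AMS.

If $\nu_\pi\in S'$, there are a.s. finitely many swings. In case (a) we have $U\ne f(\nu_\pi)$ a.s., so the rule also stabilizes. The final rule is the plus rule exactly when $U<f(\nu_\pi)$.

For each $n$, consider the process that uses the same random choices but makes no inspections after the $n$-th cycle begins. Proposition 7 applies to it from that time on, with Proposition 8 supplying the hypotheses in case (b). Almost surely, the actual trajectory equals one of these countably many trajectories. A finite prefix does not affect limiting time averages. So the time averages of each bounded measurable function converge a.s. to its expectation under the stationary mean of the final rule.

By (F1), $P_\pi$ is AMS. In case (b) it is ergodic, with average reward $f(\nu_\pi)$. In case (a),
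$$\bar P_\pi=\big(\tfrac12+f(\nu_\pi)\big)\bar P_++\big(\tfrac12-f(\nu_\pi)\big)\bar P_-,$$
where $\bar P_\pm$ are ergodic with average rewards $\pm\frac12$. The average reward is again $f(\nu_\pi)$. This settles all $\pi\in\Pi$.

*Other finite memory policies.* A probe gives every observation positive probability. A recurrent class of $Q$ therefore cannot be left, whatever the system emits, and the policy restricted to it is irreducible.

From any memory state, a fixed number of consecutive cycles of level $0$ leads into a recurrent class with probability bounded away from zero. So a.s. some cycle starts in such a class. The preceding argument applies from then on, with finitely many levels already inspected. If all recurrent classes have signatures in $S'$, all time averages converge a.s., and $P_\pi$ is AMS. When $S=\Pi$ we have $S'=\mathcal H$, so the system is absolutely AMS. ∎

In case (b) with $S=\Pi$, the argument also applies after any finite history, because the current cycle ends in finite time. Each $\pi\in\Pi$ thus has the same ergodic stationary mean from every reachable state. This property passes to mixtures and setwise limits of the induced laws, since it says that certain events have probability one. Requiring ergodicity from all such states, as in [1, Theorem 4], therefore imposes no further restriction on $f$.

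**Theorem 10.** *A bounded $f:\Pi\to\mathbb R$ is the average reward function of an absolutely AMS system with a convergence test for every $\Pi_m$ if and only if $f$ is continuous on every $\Pi_m$. The system can be chosen with $P_\pi$ ergodic for all $\pi\in\Pi$.*

*Proof.* Necessity is Proposition 4. For sufficiency, assume $|f|\le\frac12$. By Tietze's theorem, choose continuous $f_k:\mathcal P\to[-\frac12,\frac12]$ equal to $f$ on $C_k$ and to zero on $C_k'$. Use these functions in the construction of Theorem 9(b), with no swings. It remains to find a test.

Fix $m,\epsilon,\delta$. Let $\Pi_{m,j}$ consist of the policies in $\Pi_m$ whose probabilities are all at least $1/j$.

*A deadline for $\Pi_{m,j}$.* For all large $k$, uniformly on $\Pi_{m,j}$, inequality (4) holds with $d_k=0$. So the contribution of levels above $k$ to $EL$ tends to zero uniformly. Cycles of level at most $k$ have bounded length. Hence the laws of $L$, and those of $X-f(\pi)L$, are uniformly integrable over $\Pi_{m,j}$ and the memory states.

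Chung's theorem [18] states that, for i.i.d. variables whose law ranges over a uniformly integrable family, $P\{\sup_{n\ge N}|\bar\xi_n-E\xi|>\gamma\}\to0$ uniformly as $N\to\infty$, for each $\gamma>0$. Apply it to the successive cycles $(L_{u,i},X_{u,i})$ starting from each memory state $u$, and bound the first $N$ terms by Markov's inequality. For $\gamma=\epsilon/6$, we obtain a constant $c$ such that under every $\pi\in\Pi_{m,j}$, with probability at least $1-\delta/2$,
$$\Big|\sum_{i\le n}\big(X_{u,i}-f(\pi)L_{u,i}\big)\Big|\le\gamma n+c,\qquad L_{u,n}\le\gamma n+c\qquad\text{for all }u,n.$$
At most $t$ cycles begin in $t$ steps, and an unfinished cycle contributes at most twice its length. On this event, therefore,
$$t\,|R_t-f(\pi)|\le3\gamma t+(|Z|^m+2)c\qquad\text{for all }t.$$
So there are increasing numbers $N_j$ such that
$$P_\pi\Big\{\sup_{t\ge N_j}|R_t-f(\pi)|>\epsilon\Big\}\le\delta/2\qquad\text{for }\pi\in\Pi_{m,j}. \tag{6}$$

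*Choosing $j$ from the data.* Let $\sigma$ be the first time by which every action has been taken after every $w\in Z^m$. Blocks of cycles of level $0$ ensure that $\sigma<\infty$ a.s. Put
$$\hat\jmath=\lceil2\sigma/\delta\rceil,\qquad\tau=\max\{\sigma,N_{\hat\jmath}\}.$$
This is a stopping time that does not depend on $\pi$.

If $\eta$ is the smallest probability in $\pi$, a union bound gives $P_\pi\{\sigma\le n\}\le n\eta$. Thus $P_\pi\{\hat\jmath<1/\eta\}\le\delta/2$. Outside this event, $\tau\ge N_j$ for $j=\lceil1/\eta\rceil$. Since $\pi\in\Pi_{m,j}$, (6) completes the proof. ∎

### 5.1 An explicit threshold for ergodicity

Let $p(\pi)\in(0,1)$ be the probability that $\pi$ begins with a fixed action. For $\alpha>0$, put $c_n=(-1)^nn^{-\alpha}$. Define $\phi_\alpha(p)=c_n$ if $p$ has a terminating binary expansion with exactly $n$ ones, and $\phi_\alpha(p)=0$ otherwise. Alternating constructions of this type are standard in the theory of Baire functions [19].

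*The function $\phi_\alpha(p(\pi))$ is the average reward function of an absolutely AMS system for every $\alpha>0$. The system can be ergodic under all $\pi\in\Pi$ if and only if $\alpha>1$.*

*Proof.* The set $\Delta_n$ of dyadic rationals with at most $n$ ones is closed in $(0,1)$, and
$$\phi_\alpha=\sum_{n\ge1}(c_n-c_{n+1})1_{\Delta_n}.$$
The series converges uniformly, so $\phi_\alpha$ is of Baire class one. If $\alpha>1$, separating positive and negative coefficients writes it as a difference of bounded upper semicontinuous functions. Theorem 9 gives the required systems.

Let $\alpha\le1$, and suppose an ergodic system exists. Restricting Theorem 9(b) to a segment of memoryless policies gives $\phi_\alpha=\sum_kg_k$, with $g_k$ continuous and $V=\sum_k|g_k|<\infty$. The functions $V$ and $V\pm\phi_\alpha$ are lower semicontinuous, being sums of nonnegative continuous functions. By Baire's theorem, $V$ is bounded on some open interval.

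Take a dyadic $p$ in that interval, with $n$ ones. For large $l$, the point $p'=p+2^{-l}$ lies in the interval and has $n+1$ ones. Lower semicontinuity of $V\pm\phi_\alpha$ gives, again for large $l$,
$$V(p')\ge V(p)+|c_{n+1}-c_n|-2^{-n}.$$
Iterating makes $V$ unbounded on the interval, a contradiction. ∎

### 5.2 Evaluation without the AMS property

Take $f(\pi)=\frac12\phi_1(p(\pi))$, with approximants $f_k$ as in Theorem 9(a). Consider the system that, in stage $k$, probes for $n_k$ steps and then emits $k\,n_{k+1}$ independent signs with mean $f_k(\hat\nu_{n_k})$. The probes occupy a vanishing fraction of time, and the means converge to $f(\pi)$ by (2). The strong law for bounded martingale differences gives $R_t\to f(\pi)$ a.s., for every $\pi\in\Pi$ and from every reachable state.

Averaging rewards therefore evaluates every such policy consistently. Yet, by Theorem 3 and Section 5.1, *no* system with these almost sure limits is AMS under all memoryless policies. Thus the values alone can show that a system which permits consistent evaluation is not absolutely AMS.

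### 5.3 Irregular AMS sets

By Theorem 9, the AMS set can consist of the policies with rational $p(\pi)$, or of those with irrational $p(\pi)$. This goes well beyond the failure of convexity in [1, Section 3.2].

The AMS set can also be $\Pi\setminus\{\pi_0\}$ for any single $\pi_0$. Choose $\pi_0\notin\Pi_{k^2}$. Proposition 5 and the last step in the proof of Theorem 9 then show that the system is AMS under every policy with at most $k$ memory states. Hence no bound on memory suffices for checking that a system is absolutely AMS.

## 6 Conclusions and future work

Each assumption used for policy evaluation in [1] corresponds to a classical class of functions. In the table, functions are bounded and the condition is imposed on each $\Pi_m$.

| Assumption on the system | The average reward functions are exactly |
|---|---|
| Absolutely AMS | sums of convergent series of continuous functions |
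| Absolutely AMS, at most two ergodic components | the same class |
| Absolutely AMS and ergodic | sums of absolutely convergent series of continuous functions |
| Absolutely AMS with convergence tests, ergodic or not | continuous functions |

None of these assumptions suffices for gradient search. An ergodic absolutely AMS system can give value one to a single policy in $\Pi$ and zero to all the others. Even with convergence tests, its average reward can be nowhere differentiable.

Our systems are AMS under all finite memory policies, but we have characterized their values only on $\Pi$. For general policies, values can depend on the initial memory and must be consistent under mixtures, and we leave that characterization open. It would also be useful to know which bounds on the running time of a convergence test force differentiability.
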